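# Deep Network Approximation: Non-Polynomial Activation Functions Replace ReLU at a Constant Cost in Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

We study which activation functions can replace ReLU without changing the order of a network's depth. Let $\varrho$ be locally Lipschitz and infinitely differentiable on some interval. We prove that, unless $\varrho$ is a polynomial, every ReLU network of width $N$ and depth $L$ is approximated within $\varepsilon$ on a cube by a $\varrho$-activated network of depth $3L$ and width $O(\kappa^3N)$. Here $\kappa$ is logarithmic in $1/\varepsilon$, $L$, and the product of the layer norms. Nothing is assumed about the shape, limits, or growth of $\varrho$. For piecewise smooth functions of polynomial growth, such as the sine, the depth factor is $2$, and it cannot be lowered to $1$ in general. For every other non-affine locally Lipschitz function, including polynomials, depth $O(L+\kappa)$ suffices with a width factor polynomial in $L$ and $\kappa$. Earlier general constructions of near-linear width need depth of order at least $L\kappa$.

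## 1. Introduction

Quantitative approximation theory for deep networks has mostly been developed for ReLU, while applications use many other activation functions. A simulation theorem connects the two, since it turns each ReLU construction into a construction for another activation function.

Zhang, Lu, and Zhao (2024) proved such a theorem for a set $\mathscr A$ consisting of functions with a kink, smoothed versions of ReLU, and S-shaped functions. For $\varrho\in\mathscr A$, tripling the width and doubling the depth allows approximation of any ReLU network to any accuracy. Their constructions use a kink of $\varrho$ or a difference between its asymptotics at $-\infty$ and $+\infty$. They also raise the question of which functions admit no such simulation, and observe that polynomials and rational functions do not.

Many activation functions have neither feature. The sine is the best-known example. The general methods for such functions first approximate ReLU by a polynomial. This multiplies either the width by $1/\varepsilon$ or the depth by $\log(1/\varepsilon)$, so a fixed-depth ReLU theorem loses either its rate or its fixed depth.

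We show that this loss is avoidable. Under mild regularity, the classical condition for density, that $\varrho$ is not a polynomial (Leshno et al., 1993), already gives a simulation with a constant depth factor and a polylogarithmic width factor.

### 1.1 Definition of Activation Function Sets

Define
$$
\begin{aligned}
\mathscr L&:=\{\varrho:\mathbb R\to\mathbb R \mid \varrho\text{ is locally Lipschitz}\},\\
\mathscr B&:=\{\varrho\in\mathscr L\mid \varrho\text{ is }C^\infty\text{ on some nonempty open interval}\}.
\end{aligned}
$$
Let $\widetilde{\mathscr B}$ consist of those $\varrho\in\mathscr L$ that grow at most polynomially and are $C^\infty$ outside a closed discrete set. Thus $\widetilde{\mathscr B}\subset\mathscr B\subset\mathscr L$.

Let $\mathcal{NN}_\varrho\{N,L\}$ be the set of functions realized by fully connected $\varrho$-activated networks with at most $L$ hidden layers, each of at most $N$ neurons. Input and output dimensions are arbitrary, and weights are unrestricted.

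Consider a ReLU network
$$
\phi=\mathcal L_L\circ\mathrm{ReLU}\circ\mathcal L_{L-1}\circ\cdots\circ\mathrm{ReLU}\circ\mathcal L_0,\qquad \mathcal L_\ell(y)=W_\ell y+b_\ell,
$$
with input dimension $d$. Let $\lambda_\ell$ be the maximum of $1$ and the $\ell^1$-norms of the rows of $[W_\ell\ b_\ell]$. For $\varepsilon\in(0,1)$, set
$$
\Lambda:=\lambda_0\lambda_1\cdots\lambda_L,\qquad \kappa:=\log_2(4L\Lambda/\varepsilon). \tag{1}
$$
If $L$ is fixed, and $d$, $1/\varepsilon$, and the weights are polynomial in $N$, then $\kappa=O(\log N)$. We work on $[-1,1]^d$. Other cubes are handled by rescaling $W_0$.

### 1.2 Main Results

**Theorem 1.** *Suppose $\varrho\in\mathscr B$ is not a polynomial. There is a constant $C$, depending only on $\varrho$, with the following property. For every $\phi\in\mathcal{NN}_{\mathrm{ReLU}}\{N,L\}$ and $\varepsilon\in(0,1)$, there exists $\phi_\varrho\in\mathcal{NN}_\varrho\{C\kappa^3N,\,3L\}$ such that*
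$$
\|\phi_\varrho-\phi\|_{\sup([-1,1]^d)}\le\varepsilon. \tag{2}
$$
*If $\varrho\in\widetilde{\mathscr B}$, the depth $3L$ can be replaced by $2L$.*

The proof is given in Section 3. A polynomial network of fixed depth has bounded degree, so Theorem 1 gives a dichotomy.

**Corollary 2.** *For $\varrho\in\mathscr B$, the following are equivalent.*

1. *The function $\varrho$ is not a polynomial.*
2. *On $[-1,1]$, ReLU is a uniform limit of $\varrho$-activated networks of some fixed depth.*
3. *For some $c>0$, networks in $\mathcal{NN}_\varrho\{n,3\}$ approximate ReLU on $[-1,1]$ with error $O(e^{-cn^{1/3}})$.*

Taking $\varepsilon=N^{-\gamma}$ in Theorem 1 transfers approximation rates.

**Corollary 3.** *Fix $L,B,\gamma>0$ and $p\in[1,\infty]$. Suppose $f$ is approximated in $L^p([-1,1]^d)$ with error $O(N^{-\gamma})$ by ReLU networks of width $N$, depth $L$, and parameters bounded by $N^B$. Then for every non-polynomial $\varrho\in\mathscr B$, networks in $\mathcal{NN}_\varrho\{n,3L\}$ approximate $f$ with error $O\big((n/\log^3n)^{-\gamma}\big)$.*

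Every continuous piecewise linear function is a ReLU network (Arora et al., 2018), and every ReLU network equals one with two hidden layers (Brunck et al., 2026). This gives the next consequence.

**Corollary 4.** *Let $f:\mathbb R^d\to\mathbb R$ be continuous and piecewise linear, and let $\varrho\in\mathscr B$ be non-polynomial. Then $f$ is approximated within $\varepsilon$ on $[-1,1]^d$ by a $\varrho$-activated network of depth $6$ and width $O_{f,\varrho}(\log^3(2/\varepsilon))$.*

Section 2 presents further theorems, related work, and examples. Section 3 derives the theorems from three propositions, which are proved in Sections 4, 5, and 6.

## 2. Further Discussions

### 2.1 Additional Results

Theorem 1 leaves out two kinds of non-affine functions in $\mathscr L$: nowhere smooth functions and polynomials. For these we refine all layers of the network simultaneously, so that the depth needed for accuracy is added only once. In the next two theorems, $\phi$, $\varepsilon$, and $\kappa$ are as in Theorem 1, and $C$ depends only on $\varrho$.

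**Theorem 5.** *Suppose $\varrho\in\mathscr L$ is not a polynomial. For every integer $s\ge1$, inequality (2) holds for some*
$$
\phi_\varrho\in\mathcal{NN}_\varrho\{C\,4^{\kappa/s}L^3\kappa^3N,\ 3L+2s\}.
$$

In particular, Corollary 3 extends to every non-polynomial locally Lipschitz function, with any rate exponent below $\gamma$ and a suitable fixed depth.

**Theorem 6.** *Suppose $\varrho\in\mathscr L$ and $\varrho''(x_0)\neq0$ for some $x_0$. For example, $\varrho$ may be any polynomial of degree at least $2$. Then (2) holds for some*
$$
\phi_\varrho\in\mathcal{NN}_\varrho\{CLN,\ C(L+\kappa)\}.
$$

The function being replaced need not be ReLU. Call a continuous function $\tau$ *regular* if there are constants $c\in(0,1)$ and $p\ge0$, and finitely many closed intervals covering $\mathbb R$, with the following property. On each interval $I$, the function $\tau$ agrees with a function that is holomorphic and $O((1+|\zeta|)^p)$ on
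$$
\bigcup_{x\in I}\{\zeta\in\mathbb C:|\zeta-x|<c(1+|x|)\}.
$$

**Theorem 7.** *Suppose $\varrho\in\mathscr L$ is $C^\infty$ and non-polynomial on some open interval, and let $\tau$ be regular. For every integer $k\ge1$, some network in $\mathcal{NN}_\varrho\{Ck^7,3\}$ is within $2^{-k}$ of $\tau$ on $[-2^k,2^k]$. Here $C$ depends only on $\varrho$ and $\tau$.*

The following lower bounds show which features of these results are necessary. Parts (b) and (c) are direct consequences of classical theorems.

**Theorem 8.** *Suppose a network in $\mathcal{NN}_\varrho\{n,D\}$ is within $\varepsilon$ of ReLU on $[-1,1]$, where $\varepsilon$ is sufficiently small. Then the following hold with an absolute constant $c>0$.*

*(a) If $\varrho=\sin$ and $D=1$, then $n\ge c\varepsilon^{-1/2}$.*

*(b) If $\varrho(x)=1/(1+x^2)$, then $n\ge c\log^{2/D}(1/\varepsilon)$.*

*(c) If $\varrho$ is a polynomial of degree $q\ge2$, then $D\ge\log_q(c/\varepsilon)$.*

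*(d) If $\varrho$ is the Cantor function, extended by constants, then $n\ge c\varepsilon^{-(1-\log_32)}$ for every $D$.*

Part (a) shows that the depth factor $2$ cannot be lowered to $1$. With Theorem 1, it also gives an exponential separation between one and two hidden sine layers. Part (b) shows that some power of $\log(1/\varepsilon)$ is needed in the width. Applied to $\Lambda\,\mathrm{ReLU}$, part (c) shows that the depth in Theorem 6 has the optimal order for polynomials whenever $L=O(\log(\Lambda/\varepsilon))$. Part (d) shows that Hölder continuity cannot replace Lipschitz continuity.

| Result | Condition on $\varrho$ | Width factor | Depth |
|---|---|---|---|
| Theorem 1 | non-polynomial, in $\widetilde{\mathscr B}$ | $O(\kappa^3)$ | $2L$ |
| Theorem 1 | non-polynomial, in $\mathscr B$ | $O(\kappa^3)$ | $3L$ |
| Theorem 5 | non-polynomial, in $\mathscr L$ | $O(4^{\kappa/s}L^3\kappa^3)$ | $3L+2s$ |
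| Theorem 6 | polynomial of degree at least $2$ | $O(L)$ | $O(L+\kappa)$ |

*Table 1: Summary of the simulations of ReLU networks.*

We do not determine the best exponent of $\kappa$, and we do not bound the weights of $\phi_\varrho$. Whether Theorem 1 holds for nowhere smooth Lipschitz functions remains open.

### 2.2 Related Work

Leshno et al. (1993) characterized the activation functions for which shallow networks are dense. Mhaskar (1996) obtained rates for smooth non-polynomial activations by reproducing polynomials with finite differences. We use this device as well. On its own, it approximates ReLU with error of order $1/n$.

Faster constant-depth approximations are known for particular functions. They include the set $\mathscr A$ of Zhang et al. (2024), where the width overhead is constant and hence smaller than ours. DasGupta and Schnitger (1992) proved equivalences, up to constant factors in depth and polynomial changes in size, among functions such as the sigmoid, the Gaussian, and non-polynomial rational functions. Rational networks were studied further by Telgarsky (2017), Boullé et al. (2020), and Tang and Townsend (2026). These works draw on the fast rational approximation of $|x|$ (Newman, 1964). Corollary 2 shows that, with three hidden layers, a rate of this type holds for every non-polynomial function in $\mathscr B$.

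The closest general results assume a nonzero second derivative at a point. Yarotsky and Zhevnerchuk (2020) approximate ReLU by iterating a polynomial, with depth of order $\log(1/\varepsilon)$ per neuron. Holstermann (2023, Theorem 1.18) simulates ReLU networks with weights bounded by $B$ at width $8N$ and depth $O(L\log^3(L/\varepsilon)+L^4\log^3(BN))$. Similar iterations are used in homomorphic encryption (Cheon et al., 2020). Applied neuron by neuron, they give depth $O(L\kappa)$. Theorem 1 reduces this to $3L$ for non-polynomial functions in $\mathscr B$, and Theorem 6 reduces it to $O(L+\kappa)$ for polynomials.

Several of our tools are adapted from other settings.

- The rescaling in Section 4 combines the method of Zalcman (1975) with the idea of Pólya peaks (Edrei, 1965).
- Section 5 uses a Calderón-type reproducing formula, as in ridgelet analysis (Sonoda and Murata, 2017), followed by Maurey's sampling method (see Barron, 1993). For the sine, it is analogous to low-rank approximation of the greater-than matrix (Alon et al., 2013).
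- Theorems 5 and 6 borrow ideas from online arithmetic (Trivedi and Ercegovac, 1977) and from path following by Newton's method (Renegar, 1988).

### 2.3 Examples of Activation Functions

The following non-polynomial functions belong to $\widetilde{\mathscr B}$ but not to $\mathscr A$:
$$
\sin x,\qquad x+\sin^2x,\qquad x\cos x,\qquad \frac{\sin x}{x},\qquad e^{-x^2}\cos x,\qquad \frac1{1+x^2}.
$$
The first two are the activations of SIREN (Sitzmann et al., 2020) and Snake (Ziyin et al., 2020). The set $\mathscr B$ also contains every $C^\infty$ function, however fast it grows or oscillates.

Regular functions in the sense of Theorem 7 include ReLU, ELU, GELU, SiLU, Mish, Softplus, Sigmoid, Tanh, Arctan, and Softsign. Each is piecewise analytic, and its unbounded pieces extend with polynomial growth to narrow sectors around the real axis.

## 3. Proofs of Theorems in Sections 1 and 2

### 3.1 Notations

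The letters $C$ and $c$ denote positive constants that depend only on the activation functions involved and may change from line to line. We write $\operatorname{clip}(x):=\max\{-1,\min\{1,x\}\}$.

**Limits of networks.** Fix a nonconstant $\varrho\in\mathscr L$. Let $\mathcal C\{n,D\}$ be the closure of $\mathcal{NN}_\varrho\{n,D\}$ under locally uniform convergence. There is a point $b$ with $\varrho'(b)\ne0$, and
$$
x=\lim_{h\to0}\frac{\varrho(b+hx)-\varrho(b)}{h\varrho'(b)},
$$
so the identity belongs to $\mathcal C\{1,1\}$. We use three rules.

- Composition with affine maps is free.
- Under composition, depths add and the width is the larger width. This follows from uniform continuity on compact sets.
- When scalar functions are computed in parallel, widths add and the depth is the larger depth. Shorter networks are padded with the identity.

To prove (2), it therefore suffices to approximate $\phi$ within $\varepsilon/2$ by a member of the corresponding class $\mathcal C\{n,D\}$.

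**Normalization.** Replace $W_\ell$ by $W_\ell/\lambda_\ell$ and $b_\ell$ by $b_\ell/(\lambda_0\cdots\lambda_\ell)$, and call the resulting affine maps $A_\ell$. They are $1$-Lipschitz in the maximum norm. For $x\in[-1,1]^d$, put
$$
z_1=A_0(x),\qquad z_{\ell+1}=A_\ell(\mathrm{ReLU}(z_\ell)).
$$
Then $\|z_\ell\|_\infty\le1$ for all $\ell$, and $\phi(x)=\Lambda z_{L+1}$ by homogeneity.

**Differences.** Write $\Delta_h^rf(x)=\sum_{i=0}^r(-1)^{r-i}\binom ri f(x+ih)$. For a continuous function $f$ on a compact interval, let $\omega_r(f,s)$ be the supremum of $|\Delta_h^rf(x)|$ over $0<h\le s$ and admissible $x$. We use two standard facts (DeVore and Lorentz, 1993, Chapters 2 and 6) and one elementary fact.

- **(D1)** On an interval of length $1$, Marchaud's inequality states that, for $r\ge2$ and $0<s\le1$,
$$
\omega_1(f,s)\le C_r\,s\Big(\|f\|_\infty+\int_s^1\omega_r(f,v)\,v^{-2}\,dv\Big).
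$$
- **(D2)** If $\omega_r(f,s)=O(s^{r-1/2})$, then $f\in C^{r-1}$.
- **(D3)** If $\varrho\in C(\mathbb R)$ is not a polynomial, then for each $r$ there are arbitrarily small $h>0$ with $\Delta_h^r\varrho\not\equiv0$. Otherwise every mollification of $\varrho$, and hence $\varrho$ itself, would be a polynomial of degree less than $r$.

### 3.2 Propositions for Proving Theorems in Sections 1 and 2

The proof of Theorem 1 has three steps. The first extracts from $\varrho$ something that no polynomial can provide: a nonconstant function that is bounded on the whole line.

Set $D_\varrho=1$ if $\varrho\notin C^\infty(\mathbb R)$ or $\varrho$ grows at most polynomially, and set $D_\varrho=2$ otherwise.

**Proposition 9.** *If $\varrho\in\mathscr L$ is not a polynomial, then $\mathcal C\{C,D_\varrho\}$ contains a bounded nonconstant function $G:\mathbb R\to\mathbb R$ with $|G(x)-G(y)|\le C|x-y|^{1/2}$ for all $x,y$.*

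The function $G$ may keep oscillating at infinity. The second step cancels these oscillations on an exponentially long interval.

**Proposition 10.** *Let $G$ be bounded, nonconstant, and $\frac12$-Hölder continuous on $\mathbb R$. For all $\eta\in(0,\frac12]$ and $T\ge2$, there is a function*
$$
u(x)=\sum_{i=1}^nc_iG(a_ix+b_i),\qquad n\le C_G\,\eta^{-2}\log^3(T/\eta),
$$
*such that $|u-\operatorname{clip}|\le\eta$ on $[-T,T]$.*

The third step improves constant accuracy to exponential accuracy.

**Proposition 11.** *Let $\varrho\in\mathscr B$ be non-polynomial, and let $k\ge1$ be an integer.*

*(a) Suppose $\varrho$ is $C^\infty$ and non-polynomial on some open interval. Then there is a function $H$ with $0\le H\le1$ on $[-1,1]$ and*
$$
|H(x)-\mathbf 1_{\{x>0\}}|\le2^{-k}\quad\text{for }2^{-k}\le|x|\le1,
$$
*such that $qH\in\mathcal C\{Ck^3,D_\varrho+1\}$ for every polynomial $q$ of degree at most $k$.*

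*(b) In all cases, some $R\in\mathcal C\{Ck^3,3\}$ satisfies $|R-\mathrm{ReLU}|\le2^{-k}$ on $[-1,1]$. Depth $2$ suffices if $\varrho\in\widetilde{\mathscr B}$.*

### 3.3 Proof of Theorem 1 Based on Propositions

Take $R$ from Proposition 11(b) with $k=\lceil\kappa\rceil$. On $[-2,2]$, the function $2R(x/2)$ is within $2^{1-k}\le\varepsilon/(2L\Lambda)$ of ReLU. Substitute it for every ReLU in the normalized network.

By induction, the error after $\ell$ hidden layers is at most $\ell\varepsilon/(2L\Lambda)\le1$. In particular, all arguments stay in $[-2,2]$. After multiplication by $\Lambda$, the output error is at most $\varepsilon/2$. The resulting function belongs to $\mathcal C\{C\kappa^3N,3L\}$, and to $\mathcal C\{C\kappa^3N,2L\}$ if $\varrho\in\widetilde{\mathscr B}$. ∎

### 3.4 Proofs of Theorems in Section 2.1 Based on Propositions

Operations and inequalities on vectors are understood coordinatewise.

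*Proof of Theorem 5.* Theorem 1 covers $\varrho\in C^\infty(\mathbb R)$, so we may assume $D_\varrho=1$. Put
$$
K=2^{\kappa/s},\qquad\eta=\frac1{6LK},\qquad T=2^{\kappa+1}.
$$
Propositions 9 and 10 give $u\in\mathcal C\{CL^2K^2\kappa^3,1\}$ within $\eta$ of $\operatorname{clip}$ on $[-T,T]$. Define
$$
M(a,b):=u(a)-2-2u\Big(\frac{u(a)-u(b)}2-1\Big).
$$
Since $\mathrm{ReLU}(v)=2+2\operatorname{clip}(v/2-1)$ for $v\le4$, the value $M(a,b)$ is within $2\eta$ of $\min\{u(a),u(b)\}$ for $|a|,|b|\le T$. Hence
$$
|M(a,b)-\min\{a,b\}|\le3\eta\quad\text{if }|a|,|b|\le T\text{ and }|\min\{a,b\}|\le1. \tag{3}
$$

The error of an estimate $y$ of $\mathrm{ReLU}(z)$ is $y-\mathrm{ReLU}(z)=\min\{y,y-z\}$. We measure this error with $M$ and subtract it. Set $\delta_t=K^{-t}$, $\rho_t=2L\delta_{t-1}$, and $y_{\ell,0}=0$. For $1\le\ell\le L$ and $1\le t\le s$, define
$$
z_{1,t}=z_1,\qquad z_{\ell,t}=A_{\ell-1}(y_{\ell-1,t})\quad(\ell\ge2),
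$$
$$
y_{\ell,t}=y_{\ell,t-1}-\rho_t\,M\Big(\frac{y_{\ell,t-1}}{\rho_t},\ \frac{y_{\ell,t-1}-z_{\ell,t}}{\rho_t}\Big).
$$

We claim that $|y_{\ell,t}-\mathrm{ReLU}(z_\ell)|\le\ell\delta_t$. This holds for $t=0$. By induction on $\ell+t$, we have $|z_{\ell,t}-z_\ell|\le(\ell-1)\delta_t$ and
$$
|y_{\ell,t-1}-\mathrm{ReLU}(z_{\ell,t})|\le\ell\delta_{t-1}+(\ell-1)\delta_t\le\rho_t.
$$
Both arguments of $M$ have absolute value at most $3L/\rho_t\le T$. Thus (3) gives $|y_{\ell,t}-\mathrm{ReLU}(z_{\ell,t})|\le3\eta\rho_t=\delta_t$, which proves the claim. It follows that $\Lambda A_L(y_{L,s})$ is within $\Lambda L2^{-\kappa}=\varepsilon/4$ of $\phi$.

Compute $y_{\ell,t}$ in round $\ell+t-1$. The vectors it depends on are available from the preceding round. Each round takes two hidden layers and keeps $z_1$ and the current $y_\ell$ for every $\ell$, which amounts to at most $N(L+1)$ numbers. The depth is $2(L+s-1)$ and the width is at most $CNL^3K^2\kappa^3$. ∎

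*Proof of Theorem 6.* Multiplication belongs to $\mathcal C\{3,1\}$ (Zhang et al., 2024, Section 7.1). We track the smoothed ReLU $\frac12(z+\sqrt{z^2+\delta^2})$ in all layers while $\delta$ decreases. Each round uses one Newton step for the inverse square root.

Set $\delta_{\ell,t}=128^\ell(31/32)^t$, $z_{\ell,0}=0$, and $\gamma_{\ell,0}=1/\delta_{\ell,0}$. For $t\ge0$, write
$$
r_{\ell,t}=\sqrt{z_{\ell,t}^2+\delta_{\ell,t}^2},\qquad y_{\ell,t}=\tfrac12\big(z_{\ell,t}+\gamma_{\ell,t}r_{\ell,t}^2\big).
$$
For $t\ge1$, define
$$
z_{1,t}=z_1,\qquad z_{\ell,t}=A_{\ell-1}(y_{\ell-1,t-1})\quad(\ell\ge2),\qquad
\gamma_{\ell,t}=\tfrac12\gamma_{\ell,t-1}\big(3-\gamma_{\ell,t-1}^2r_{\ell,t}^2\big).
$$
Only $r_{\ell,t}^2$ enters these formulas. Each round therefore uses a bounded number of multiplications per neuron and belongs to $\mathcal C\{CLN,C\}$.

We prove by induction on $t$ that, for all $\ell$,
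$$
\text{(i) }|z_{\ell,t}-z_\ell|\le\frac{\delta_{\ell,t}}{64},\qquad
\text{(ii) }|1-\gamma_{\ell,t}r_{\ell,t}|\le\frac{\delta_{\ell,t}}{8r_{\ell,t}},\qquad
\text{(iii) }|y_{\ell,t}-\mathrm{ReLU}(z_\ell)|\le\delta_{\ell,t}.
$$
Since $0\le r_{\ell,t}-|z_{\ell,t}|\le\delta_{\ell,t}$, statements (i) and (ii) bound the left side of (iii) by $(\frac9{16}+\frac1{64})\delta_{\ell,t}$. So it suffices to prove (i) and (ii). Both hold for $t=0$.

Let $t\ge1$. Statement (i) is trivial for $\ell=1$. For $\ell\ge2$, it follows from (iii) at time $t-1$, because $\delta_{\ell-1,t-1}=\delta_{\ell,t}/124$.

For (ii), fix a coordinate, omit $\ell$, and put $q=\delta_{t-1}/r_{t-1}\le1$. By (i),
$$
|r_t-r_{t-1}|\le|z_t-z_{t-1}|+|\delta_t-\delta_{t-1}|\le\delta_{t-1}/16.
$$
Thus $e:=1-\gamma_{t-1}r_t$ satisfies $|e|\le\frac q8+\frac98\cdot\frac q{16}\le\frac q5$. Also $\delta_t/r_t\ge\frac{31}{34}q$. Therefore
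$$
|1-\gamma_tr_t|=\tfrac12e^2(3-e)\le\frac q{15}\le\frac{\delta_t}{8r_t}.
$$

This completes the induction. After $t=O(L+\kappa)$ rounds we have $\Lambda\delta_{L,t}\le\varepsilon/2$, and we output $\Lambda A_L(y_{L,t})$. ∎

*Proof of Theorem 7.* We may assume that $k$ is large. Cut $[-2^k,2^k]$ into $O(k)$ intervals, each contained in one analytic piece of $\tau$. Choose them so that their lengths are bounded below by a constant, and each lies within half the radius of the disc of holomorphy around its left endpoint.

On each interval, a Taylor polynomial of degree $O(k)$ has error at most $2^{-k-2}$. Add an affine correction so that it interpolates $\tau$ at both endpoints. We obtain a continuous function
$$
q_0(x)+\sum_{j=1}^{O(k)}q_j(x)\mathbf 1_{\{x>t_j\}},\qquad q_j(t_j)=0,\qquad\deg q_j=O(k),
$$
within $2^{-k-1}$ of $\tau$. Cauchy's estimates give $|q_j|+|q_j'|\le2^{Ck^2}$ on $[-2^k,2^k]$.

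Take $H$ from Proposition 11(a) with parameter $k'=C'k^2$, and replace each indicator by $H((x-t_j)/2^{k+1})$. Since $q_j(t_j)=0$, each term changes by at most $2^{Ck^2+k+1-k'}$. For large $C'$, the total change is at most $2^{-k-2}$. The polynomial $q_0$ is computed as in (6) below. The resulting function belongs to $\mathcal C\{Ck^7,3\}$. ∎

*Proof of Theorem 8.* Let $f$ be the function realized by the network.

(a) Put $m=2n+1$, $h=1/m$, and $g(x)=f(x+h)-2f(x)+f(x-h)$. Since $g$ is a sum of $n$ sinusoids, the $m\times m$ matrix with entries $g((i-j)h)$ has rank at most $2n$. The corresponding matrix for ReLU is $hI$. The entries of the two matrices differ by at most $4\varepsilon$, so $4\varepsilon m\ge h$.

(b) By induction on the layers, $f$ is rational of degree at most $(2n)^D$. Moreover, $2f(x)-x$ is within $2\varepsilon$ of $|x|$. By Newman (1964), a rational function of degree at most $m$, where $m\ge5$, has uniform distance at least $\frac12e^{-9\sqrt m}$ from $|x|$ on $[-1,1]$.

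(c) The degree of $f$ is at most $q^D$. By Bernstein (1914), a polynomial of degree at most $m$ has uniform distance at least $c/m$ from $|x|$ on $[-1,1]$.

(d) Divide $[0,1]$ into $m=\lfloor1/(4\varepsilon)\rfloor$ equal intervals. The function $f$ is nonconstant on each, so on each of them some first-layer neuron is nonconstant. Each first-layer neuron is locally constant outside an affine copy of the Cantor set. By self-similarity, any such copy meets at most $Cm^{\log_32}$ of the intervals. Hence $Cnm^{\log_32}\ge m$. ∎

## 4. Proof of Proposition 9

### 4.1 A Lemma for Proving Proposition 9

The following lemma extracts a bounded limit from any bounded family of Lipschitz functions that is not uniformly smooth.

**Lemma 12.** *Let $r\ge1$ be an integer, and put $\beta=r-\frac12$. Let $f_n:[-1,1]\to[-1,1]$ be Lipschitz functions, with no uniform bound assumed on their Lipschitz constants. Suppose there are intervals $[x_n,x_n+rt_n]\subseteq[-\frac12,\frac12]$, with $t_n>0$, such that*
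$$
E_n:=t_n^{-\beta}|\Delta_{t_n}^rf_n(x_n)|\longrightarrow\infty.
$$
*Then there are numbers $\xi_n,h_n,a_n$ such that, along a subsequence,*
$$
G_n(x):=a_n^{-1}\,(\Delta_{h_n}^rf_n)(\xi_n+h_nx)
$$
*converges locally uniformly on $\mathbb R$ to a bounded, nonconstant, $\frac12$-Hölder continuous function.*

*Proof.* Put $w(s)=\max\{s^{1/2},s^\beta\}$, so that $w(ss')\le w(s)w(s')$. For $h>0$ and $[x,x+rh]\subseteq[-1,1]$, let $d(x,h)$ be the distance from this interval to $\{-1,1\}$. Define
$$
\Phi_n(x,h):=\frac{|\Delta_h^rf_n(x)|\,d(x,h)^\beta}{w(h/t_n)}.
$$
Since $f_n$ is Lipschitz, $\Phi_n(x,h)\to0$ uniformly in $x$ as $h\to0$. Hence $\Phi_n$ attains its maximum at some point $(\xi_n,h_n)$. Put
$$
a_n=|\Delta_{h_n}^rf_n(\xi_n)|,\qquad d_n=d(\xi_n,h_n),\qquad R_n=\frac{d_n}{2h_n}.
$$

*The rescaled domains exhaust $\mathbb R$.* Comparison with $(x_n,t_n)$ gives
$$
\frac{a_nd_n^\beta}{(h_n/t_n)^\beta}\ge\Phi_n(\xi_n,h_n)\ge\Phi_n(x_n,t_n)\ge2^{-\beta}E_nt_n^\beta.
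$$
Since $a_n\le2^r$, it follows that $R_n\to\infty$, and that $a_n>0$ for large $n$.

*The sequence is compact.* Let $g_n(x)=f_n(\xi_n+h_nx)/a_n$. If $[x,x+rs]\subseteq[-R_n,R_n]$, then $d(\xi_n+h_nx,h_ns)\ge d_n/2$. Maximality therefore gives
$$
|\Delta_s^rg_n(x)|\le2^\beta\,\frac{w(sh_n/t_n)}{w(h_n/t_n)}\le2^\beta w(s). \tag{4}
$$
Now $G_n=\Delta_1^rg_n$, and difference operators commute. On any fixed compact interval, for large $n$, inequality (4) yields
$$
|G_n|\le2^\beta,\qquad|\Delta_s^rG_n|\le2^{r+\beta}s^{1/2}\quad(0<s\le1).
$$
By (D1), or directly if $r=1$, we obtain $|G_n(x)-G_n(y)|\le C_r|x-y|^{1/2}$ there. The constant does not depend on the interval. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a bounded $\frac12$-Hölder function $G$ with $|G(0)|=1$.

*The limit is not constant.* For every integer $j\ge1$,
$$
\Delta_j^rg_n(0)=\sum_{i_1,\dots,i_r=0}^{j-1}G_n(i_1+\cdots+i_r).
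$$
If $G$ were constant, the absolute value of the right side would tend to $j^r$. Then (4) would give $j^r\le2^\beta j^{r-1/2}$, which fails for large $j$. ∎

### 4.2 Proof of Proposition 9 Based on Lemma 12

Each $G_n$ is a linear combination of $r+1$ affine reparametrizations of $f_n$. It therefore suffices to find functions $f_n\in\mathcal C\{C,D_\varrho\}$ that satisfy the hypotheses of Lemma 12.

**Case 1: $\varrho\notin C^\infty(\mathbb R)$.** Choose $b$ such that $\varrho$ is not $C^\infty$ on $(b-\frac12,b+\frac12)$. Let $f(x)=c\varrho(b+x)$, where $c>0$ is small enough that $|f|\le1$ on $[-1,1]$. By (D2), there is an $r$ for which $t^{-(r-1/2)}|\Delta_t^rf(x)|$ is unbounded over $[x,x+rt]\subseteq[-\frac12,\frac12]$. Take $f_n=f$ for all $n$.

**Case 2: $|\varrho(x)|\le A(1+|x|)^p$ for some integer $p\ge0$.** Put $r=p+1$. By (D3), there are $b$ and $h>0$ with $\Delta_h^r\varrho(b)\neq0$. Take
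$$
f_n(x)=\frac{\varrho(nx)}{A(1+n)^p},\qquad x_n=\frac bn,\qquad t_n=\frac hn.
$$
Then $E_n\ge c\sqrt n$ for large $n$.

**Case 3: $\varrho\in C^\infty(\mathbb R)$ does not have polynomial growth.** Let $M(R)=\max_{|x|\le R}|\varrho(x)|$. For every $n\ge2$, there is an $R>0$ with
$$
M(R)>2M\big((1-n^{-2})R\big).
$$
Otherwise, iterating the reverse inequality would give polynomial growth. Choose $b\in[-R,R]$ with $|\varrho(b)|=M(R)$, and set
$$
f_n(x)=\frac{\varrho\big(b(1-x^2)\big)}{M(R)}.
$$
Then $|f_n|\le1$ on $[-1,1]$, $|f_n(0)|=1$, and $|f_n(1/n)|<\frac12$. With $r=1$, $x_n=0$, and $t_n=1/n$, we obtain $E_n\ge\sqrt n/2$. Finally, $x^2$ is a limit of second difference quotients of $\varrho$ at a point where $\varrho''\ne0$. Hence $f_n\in\mathcal C\{3,2\}$. ∎

## 5. Proof of Proposition 10

In this section, constants depend only on $G$.

**Step 1: A decaying function.** Choose $\varphi\in C_c^\infty(\mathbb R)$ such that $p=G*\varphi$ is nonconstant. Since $p$ is bounded, $p''\not\equiv0$. After translating $\varphi$, we may assume $p''(0)\ne0$. Fix $\chi\in C_c^\infty((1,2))$ with integral $1$, and define
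$$
B(x):=\int p''(ax)\chi(a)\,da=\iint G(ax-v)\,\varphi''(v)\chi(a)\,dv\,da. \tag{5}
$$
Then $B(0)\neq0$, and $B$ and $B'$ are bounded. For $x\neq0$, two integrations by parts give
$$
B(x)=x^{-2}\int p(ax)\chi''(a)\,da.
$$
Hence $|B(x)|\le C/(1+x^2)$.

**Step 2: An S-shaped function.** The absolutely convergent integral
$$
J(y):=\int_0^\infty\frac{B(y+t)-B(y-t)}t\,dt
$$
is $-\pi$ times the Hilbert transform of $B$. The Hilbert transform is an isometry of $L^2(\mathbb R)$, so we can fix $y$ with $J(y)\neq0$. Define
$$
S(x):=\frac1{J(y)}\int_0^x\frac{B(y+t)-B(y-t)}t\,dt.
$$
The integrand is even, bounded, and $O(|t|^{-3})$. Thus $|S(x)|\le C|x|$ and $S-\operatorname{sign}\in L^1(\mathbb R)$.

**Step 3: An integral representation of logarithmic mass.** For $0<\lambda<m$, put
$$
U(x):=\frac12\int_{-1}^1\Big(S\big(m(x-t)\big)-S\big(\lambda(x-t)\big)\Big)\,dt.
$$
Since $\operatorname{clip}(x)=\frac12\int_{-1}^1\operatorname{sign}(x-t)\,dt$, we have $|U-\operatorname{clip}|\le C/m+C\lambda T$ on $[-T,T]$. Choose $m=C'/\eta$ and $\lambda=\eta/(C'T)$, with $C'$ large enough that this error is at most $\eta/2$.

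A change of variables gives
$$
S(mx)-S(\lambda x)=\frac1{J(y)}\int_\lambda^m\big(B(y+sx)-B(y-sx)\big)\frac{ds}s.
$$
Inserting (5), we obtain
$$
U(x)=\int G(ax+b)\,d\mu(a,b).
$$
Here $\mu$ is a signed measure supported on $\{|a|\le2m\}$, and its total variation satisfies
$$
V\le C\log(m/\lambda)\le C\log(T/\eta).
$$

**Step 4: Sampling.** Draw $(a_i,b_i)$, for $1\le i\le n$, independently from $|\mu|/V$. Let $\sigma_i\in\{-1,1\}$ be the value of $d\mu/d|\mu|$ at $(a_i,b_i)$, and put
$$
u(x)=\frac Vn\sum_{i=1}^n\sigma_iG(a_ix+b_i).
$$
For each fixed $x$, Hoeffding's inequality gives
$$
\Pr\big(|u(x)-U(x)|>\eta/4\big)\le2\exp(-cn\eta^2/V^2).
$$
Both $u$ and $U$ are $\frac12$-Hölder continuous with constant at most $CV\sqrt m$. So there is a grid of at most $(T/\eta)^C$ points such that error $\eta/4$ on the grid implies error $\eta/2$ on $[-T,T]$. By a union bound, this holds with positive probability for some $n\le C\eta^{-2}\log^3(T/\eta)$. ∎

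## 6. Proof of Proposition 11

**Case 1: $\varrho$ is $C^\infty$ and non-polynomial on an open interval $I$.** For each $j\ge1$, choose $b_j\in I$ with $\varrho^{(j)}(b_j)\ne0$. Locally uniformly in $t$,
$$
t^j=\lim_{h\to0}\frac{\Delta_{ht}^j\varrho(b_j)}{h^j\varrho^{(j)}(b_j)}.
$$
Also $yQ'(t)=\lim_{h\to0}(Q(t+hy)-Q(t))/h$ for every polynomial $Q$. Thus, if $\deg Q\le m$,
$$
Q\in\mathcal C\{(m+1)^2,1\},\qquad\big((y,t)\mapsto yQ'(t)\big)\in\mathcal C\{2(m+1)^2,1\}. \tag{6}
$$

Propositions 9 and 10, with $\eta=\frac12$ and $T=2^k$, give $u\in\mathcal C\{Ck^3,D_\varrho\}$. The function $v(x)=u(2^kx)$ satisfies $|v|\le\frac32$ on $[-1,1]$, and $v(x)\operatorname{sign}(x)\ge\frac12$ for $2^{-k}\le|x|\le1$.

Consider the usual majority polynomial
$$
P(t)=\sum_{j=9k+1}^{18k}\binom{18k}j\Big(\frac12+\frac t3\Big)^j\Big(\frac12-\frac t3\Big)^{18k-j}.
$$
It maps $[-\frac32,\frac32]$ into $[0,1]$. By Hoeffding's inequality, $|P(t)-\mathbf 1_{\{t>0\}}|\le e^{-k}$ for $\frac12\le|t|\le\frac32$. Hence $H=P\circ v$ satisfies the inequalities in (a).

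Given a polynomial $q$ of degree at most $k$, compute $(q(x),v(x))$ in $D_\varrho$ layers. Then apply $(y,t)\mapsto yP(t)$ in one more layer, using (6). This proves (a).

The choice $q(x)=x$ proves (b) in this case, since $|xH(x)-\mathrm{ReLU}(x)|\le2^{-k}$ on $[-1,1]$. If $\varrho\in\widetilde{\mathscr B}$, then $D_\varrho=1$ and the depth is $2$.

**Case 2: $\varrho$ is a polynomial on every open interval on which it is $C^\infty$.** Then $\varrho\notin C^\infty(\mathbb R)$, so $D_\varrho=1$. Since $\varrho\in\mathscr B$, it is a polynomial of degree less than some $r$ on some open interval. By (D3), we can choose a small $h>0$ such that $F=\Delta_h^r\varrho$ vanishes on an open interval $I$ but not identically.

Choose $x_0\in I$, and choose $x_2$ with $F(x_2)\neq0$. Since $F$ is locally Lipschitz and nonconstant, there is also a point $x_1$ with $F'(x_1)\neq0$. Define
$$
\sigma(t)=x_1+\frac{x_0-x_1}{F(x_2)}\,F\Big(\frac{1+t}2x_0+\frac{1-t}2x_2\Big).
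$$
Then $\sigma=x_1$ near $t=1$, and $\sigma(-1)=x_0$. Fix $\eta\in(0,\frac12]$ such that
$$
\sigma=x_1\ \text{ on }[1-\eta,1+\eta],\qquad\sigma([-1-\eta,-1+\eta])\subset I.
$$

Take $u$ from Propositions 9 and 10 for this $\eta$ and for a value $T\ge2$ to be chosen. Put $v(x)=\sigma(u(Tx))$ and
$$
R_\delta(x)=\frac{F(v(x)+\delta x)-F(v(x))}{\delta F'(x_1)},\qquad0<\delta\le1.
$$
Then $R_\delta\in\mathcal C\{C\log^3T,3\}$. We examine three ranges.

- On $[1/T,1]$, we have $v=x_1$, so $R_\delta(x)\to x$ uniformly as $\delta\to0$.
- On $[-1,-1/T]$, the values of $v$ lie in a compact subset of $I$, so $R_\delta=0$ for small $\delta$.
- On $[-1/T,1/T]$, the values of $v$ lie in the fixed compact set $\sigma([-\frac32,\frac32])$. The Lipschitz property of $F$ gives $|R_\delta|\le C/T$.

Taking $T=C'2^k$ with $C'$ large, and then $\delta$ small, proves (b) with depth $3$.

Finally, suppose that $\varrho\in\widetilde{\mathscr B}$. Then $\varrho$ is a continuous piecewise polynomial, and two different polynomials meet at some point. Let $j\ge1$ be the lowest order at which their derivatives differ there. This point is a kink of order $j-1$, and Zhang et al. (2024, Section 6) show that such a kink gives $\mathrm{ReLU}\in\mathcal C\{j+1,1\}$. This completes the proof. ∎
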